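# THE CUBE-ROOT SEARCH COST OF FULLY-CORRECTIVE FRANK-WOLFE WITH MONTE CARLO ATOM SELECTION ON SMOOTH CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The derivative-free fully-corrective Frank-Wolfe (FCFW) algorithm may add any point whose estimated influence is nonpositive. We ask what happens when it adds the first Monte Carlo draw that qualifies. For a convex functional with curvature constant $L$ and exactly observable values, $O(m(L/\varepsilon)^{1/3})$ draws bring it within $\varepsilon\le L$ of the median value of the best measure on $m$ random points. The usual analysis gives $O(mL/\varepsilon)$. On $N$ points, with $N$ at least a constant multiple of $(L/\varepsilon)^{5/3}$, we show that order $N(L/\varepsilon)^{1/3}$ atom inspections are necessary and sufficient for methods that hold $O(L/\varepsilon)$ atoms at a time. Deterministic methods of this kind need order $NL/\varepsilon$, up to a logarithm.

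## 1 INTRODUCTION

Let $\mathscr P(\mathscr X)$ denote the probability measures on a compact set $\mathscr X\subset\mathbb R^d$, and consider

$$\min.\ J(\mu)\qquad\text{s.t.}\quad\mu\in\mathscr P(\mathscr X),\tag{P}$$

where $J$ is smooth and convex and only its values can be observed. Yu, Henderson, and Pasupathy (2025a) propose a derivative-free FCFW algorithm for such problems. Each iteration finds a point with nonpositive estimated influence, stores it permanently, and reoptimizes the weights of all stored points. The point is otherwise arbitrary, and they observe that this limits their conclusions: the influence at the chosen points tends to zero, but much better points may go unnoticed.

The simplest way to find such a point is to sample until one turns up, which suggests our question. *If FCFW accepts the first Monte Carlo draw that passes the sign test, how many draws does the whole run need?*

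Write $\kappa=L/\varepsilon$, and call $m$ draws a *sweep* when $m$ random points typically support a satisfactory measure. Frank-Wolfe takes order $\kappa$ iterations, and one iteration can take a sweep, so one expects the answer to be $\kappa$ sweeps. We prove that order $\kappa^{1/3}$ sweeps suffice (Theorem 1). This needs no regularity of the influence function in $x$ and no nondegeneracy of the solution. A version whose corrections also use only function values needs $O(m\kappa^{1/3}+\kappa^2)$ evaluations in all, each at a measure with $O(\kappa)$ atoms (Theorem 2). Among methods that hold few atoms at a time, the exponent $1/3$ is optimal (Theorem 3), and randomization is needed for any exponent below $1$ (Theorem 4). In the worst case, therefore, the weak selection rule searches far less than exact minimization of the influence function does.

### 1.1 Illustrative Examples

**Example 1 (Moment Matching)** Let $\phi$ be a bounded measurable map from $\mathscr X$ to a separable Hilbert space, and let $J(\mu)=\frac12\|\int\phi\,d\mu-b\|^2$. This includes kernel quadrature. The assumptions below hold with $L=\operatorname{diam}(\phi(\mathscr X))^2$, however rough $\phi$ is.

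**Example 2 (P-means)** With demand points $\ell_1,\dots,\ell_r$, the basic P-means objective in Yu et al. (2025a) equals
$$J(\mu)=\sum_{i=1}^{r}\int_0^{\operatorname{diam}(\mathscr X)}e^{-\mu(B(\ell_i,u))}\,du,$$
where $B(\ell,u)$ is the closed ball of radius $u$ about $\ell$. Differentiating twice along a segment shows that $J$ is convex and that one can take $L=r\operatorname{diam}(\mathscr X)$.

### 1.2 Preliminaries

**Definition 1 (Finite Difference and Influence Function)** For $s\in(0,1]$, set
$$FD_{s,\mu}(x)=\frac{J((1-s)\mu+s\delta_x)-J(\mu)}{s},\qquad h_\mu(x)=\lim_{s\downarrow0}FD_{s,\mu}(x).$$

Two assumptions are in force throughout.

**A.1** $J$ is convex, $J^*:=\inf J$ is finite, and the derivative of $J$ at $\mu$ in the direction $\nu-\mu$ is $\int h_\mu\,d\nu$. In particular,
$$\int h_\mu\,d\mu=0,\qquad J(\nu)\ge J(\mu)+\int h_\mu\,d\nu.\tag{1}$$

**A.2** There is a *curvature constant* $L>0$ such that, for all $\mu$, $x$ and $s\in[0,1]$,
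$$J((1-s)\mu+s\delta_x)\le J(\mu)+s\,h_\mu(x)+Ls^2/2.$$

The smoothness assumption of Yu et al. (2025a) implies A.2, with their $LR^2$ as our $L$. The two assumptions give
$$h_\mu(x)\le FD_{s,\mu}(x)\le h_\mu(x)+Ls/2.\tag{2}$$

For finite $A$, write $v(A)=\min\{J(\mu):\mu\in\mathscr P(A)\}$ and $A+x=A\cup\{x\}$. The minimum exists because (1) makes $J$ lower semicontinuous on $\mathscr P(A)$. We take $J$ to be Borel in the locations and weights of the atoms, and all algorithmic choices to be measurable. Draws come from an arbitrary fixed $\pi\in\mathscr P(\mathscr X)$.

**Definition 2 (Attainable Level)** For an integer $m\ge1$, a number $a$ is *$m$-attainable* if either

(i) $\mathbb P(v(\{Y_1,\dots,Y_m\})\le a)\ge1/2$ for iid $Y_i\sim\pi$; or

(ii) some $\nu_0$ with $J(\nu_0)\le a$ is supported on points of $\pi$-mass at least $1/m$.

By (ii), $J^*$ is $N$-attainable when $\mathscr X$ has $N$ points and $\pi$ is uniform.

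## 2 FRANK-WOLFE METHODS AND THE SEARCH FOR ATOMS

The Frank-Wolfe recursion moves toward a minimizer of $h_\mu$ and has error at most $2L/(k+2)$ after $k\ge1$ iterations, as does FCFW (Jaggi 2013). On $m$ candidate points, this costs $O(m\kappa)$ influence evaluations. Kerdreux, Pedregosa, and d'Aspremont (2018) examine a random fraction of the candidates at each iteration. Their iteration bound grows by the reciprocal of that fraction, so the total is unchanged. Braun, Pokutta, and Zink (2017) accept any sufficiently good atom and try cached atoms first, retaining the $O(\kappa)$ bound on searches. Linear rates for FCFW over measures hold under nondegeneracy conditions on the solution (Pieper and Walter 2021; Bredies et al. 2024), which we do not assume.

Other algorithms can search less. Under total-variation smoothness, Nesterov's (2005) accelerated method uses $O(m\sqrt{\kappa\log m})$ partial derivatives, taken at measures that charge all $m$ points. Loginov et al. (2026) study the simplex under the stronger assumption of Euclidean smoothness, with full gradients.

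The closest antecedent is Carmon et al. (2021). They minimize a maximum of $N$ convex Lipschitz functions on a Euclidean ball with $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-8/3})$ queries, by accelerating a ball-optimization oracle, and they prove an $\Omega(N\varepsilon^{-2/3})$ lower bound. After regularization, their problem is dual to an instance of (P) with $\kappa$ of order $\varepsilon^{-2}$, so their exponent corresponds to our $1/3$. What is new here is that this exponent holds for every functional satisfying A.1 and A.2, with no logarithmic factors, and that plain FCFW attains it.

**Algorithm 1** FCFW with Monte Carlo atom selection

> **Input:** a point $x_0$ and a difference step $s\in(0,1]$
> 1. Set $A_0=\{x_0\}$ and $\mu_0=\delta_{x_0}$. For $t=0,1,\dots$, perform Steps 2–4.
> 2. Draw $X_{t+1}\sim\pi$.
> 3. If $FD_{s,\mu_t}(X_{t+1})\le0$, set $A_{t+1}=A_t+X_{t+1}$ and let $\mu_{t+1}$ minimize $J$ over $\mathscr P(A_{t+1})$.
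> 4. Otherwise set $(A_{t+1},\mu_{t+1})=(A_t,\mu_t)$.

Each test costs one evaluation of $J$, and rejected draws are forgotten. We will use the following form of the standard descent estimate.

**Lemma 1 (Descent)** Let $g=-h_\mu(x)$ and $0<\lambda\le g$. Moving from $\mu$ toward $\delta_x$ with step $\min\{1,\lambda/L\}$ lowers $J$ by at least $\min\{\lambda^2/(2L),\lambda/2\}$. If $\lambda\ge g/2$, it also lowers $J$ by at least $\min\{g^2/(3L),g/2\}$.

*Proof.* If $\lambda>L$, then A.2 gives a decrease of at least $g-L/2\ge g/2$. Otherwise it gives at least $(\lambda g-\lambda^2/2)/L$. This is at least $\lambda^2/(2L)$, and it is at least $3g^2/(8L)$ when $g/2\le\lambda\le g$. □

## 3 THE CUBIC RATE

### 3.1 Accepting Every Improving Point

The mechanism is easiest to see without sampling. Let $\mathscr X$ be finite, let $\mu_t$ minimize $J$ over $\mathscr P(A_t)$, and put $A_{t+1}=A_t\cup V_t$, where $V_t=\{h_{\mu_t}<0\}$.

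**Proposition 1** For every integer $k\ge2$, this recursion satisfies $J(\mu_{2k})-J^*\le2L/k^3$.

*Proof.* Let $\nu$ be optimal, put $\Delta_t=J(\mu_t)-J^*$, and assume $\Delta_{2k}>0$. Optimality of $\mu_t$ gives $h_{\mu_t}\ge0$ on $A_t$, so the sets $V_t$ are disjoint. Hence at least $k$ of the first $2k$ rounds have $\nu(V_t)\le1/k$.

By (1), $\Delta_t\le\nu(V_t)\max_x(-h_{\mu_t}(x))$. Each such round therefore adds a point with influence at most $-k\Delta_t$, and Lemma 1 gives
$$\Delta_{t+1}\le\Delta_t-\min\{k^2\Delta_t^2/(2L),\,k\Delta_t/2\}.$$
Since $k\ge2$ and $\Delta_{t+1}>0$, the minimum is its first term. Thus $1/\Delta_{t+1}\ge1/\Delta_t+k^2/(2L)$ in these rounds, and $1/\Delta_t$ does not decrease in the others. □

So each round either stores a $1/k$ share of the optimal measure for good, or finds a direction $k$ times steeper than the usual analysis guarantees.

### 3.2 Accepting Sampled Points

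When $\pi$ has no atoms, the stored points almost surely carry no mass under any fixed comparison measure. We therefore measure progress against an auxiliary sample that the algorithm never sees. The construction is a fractional version of Clarkson's (1995) observation that the violated constraints include a member of the optimal basis. Assadi (2024) uses a related count for matchings. The exchange step is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

**Lemma 2 (Missing Mass)** Let $a$ be $m$-attainable. There is a function $R$ from finite subsets of $\mathscr X$ to $[0,1]$, nonincreasing under inclusion, with the following property. Let $U,W$ be measurable sets disjoint from a finite set $A$, with $\pi(W)\le1/(4m)$. Suppose that every finitely supported $\nu$ with $J(\nu)\le a$ and $\nu(W)=0$ has $\nu(U)\ge\theta$. Then
$$\int_U\big(R(A)-R(A+x)\big)\,\pi(dx)\ge\frac{\theta}{4m}.\tag{3}$$

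*Proof.* In case (ii) of Definition 2, take $R(A)=\nu_0(A^c)$. The set $W$ is too small to contain a support point of $\nu_0$, so $\nu_0(U)\ge\theta$. The integral in (3) is then at least $\theta/m$.

In case (i), define for finite $A$ and $S$
$$r(A,S)=\min\{\nu(A^c):\nu\in\mathscr P(A\cup S),\ J(\nu)\le a\},$$
with value $1$ if no such $\nu$ exists. This is nonincreasing in both arguments. Put $R(A)=\mathbb E\,r(A,\{Y_1,\dots,Y_{m-1}\})$.

Let $S=\{Y_1,\dots,Y_m\}$ and $S^{-i}=\{Y_j:j\ne i\}$. Since $Y_i$ is independent of $S^{-i}$, the integral in (3) equals
$$\frac1m\,\mathbb E\sum_{i=1}^m\mathbb I_U(Y_i)\big[r(A,S^{-i})-r(A+Y_i,S^{-i})\big].\tag{4}$$
All summands are nonnegative. The event $\{v(S)\le a,\ S\cap W=\emptyset\}$ has probability at least $1/2-m\pi(W)\ge1/4$. On this event, let $\nu$ attain $r(A,S)$. Then $\nu(W)=0$, so $\nu(U)\ge\theta$. For $Y_i\in U$,
$$r(A,S^{-i})\ge\nu(A^c),\qquad r(A+Y_i,S^{-i})\le\nu(A^c)-\nu(\{Y_i\}).$$
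The first inequality is monotonicity. The second holds because $\nu$ is still feasible and $Y_i\notin A$. The sum in (4) is therefore at least $\nu(U)\ge\theta$ on this event, which proves (3). □

To cover inexact corrections as well, we isolate the properties of Algorithm 1 that the proof uses.

**Definition 3 (Corrective Process)** Let $(A_t,\mu_t)$ be an adapted process with $A_t$ finite and $\mu_t\in\mathscr P(A_t)$, driven by draws $X_{t+1}\sim\pi$ independent of the past. It is *$\eta$-corrective*, for $\eta\ge0$, if for all $t\ge0$:

**C.1** $h_{\mu_t}\ge-\eta$ on $A_t$;

**C.2** $A_t\subseteq A_{t+1}$ and $J(\mu_{t+1})\le J(\mu_t)$;

**C.3** if $g:=-h_{\mu_t}(X_{t+1})>\eta$, then $X_{t+1}\in A_{t+1}$ and $J(\mu_t)-J(\mu_{t+1})\ge\min\{g^2/(3L),g/2\}$.

By (2) and Lemma 1, Algorithm 1 is $(Ls/2)$-corrective. If its finite difference is replaced by any estimator satisfying $\hat h_\mu\le h_\mu+\eta$, it is $\eta$-corrective.

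**Theorem 1 (Cubic Rate)** Suppose A.1 and A.2 hold and $a$ is $m$-attainable. Every $\eta$-corrective process satisfies, for all integers $k\ge2$ and $n\ge1$,
$$\mathbb P\left(J(\mu_n)>a+\eta+\frac{3L}{k^3}\right)\le\exp\left(2k-\frac{n}{7m}\right).\tag{5}$$

*Proof.* Put $\Delta_t=J(\mu_t)-a-\eta$. We assign a score $z_t(x)\in[0,1]$ to each possible next draw. If $\Delta_t\le0$, let $z_t\equiv1$. Otherwise put
$$V_t=\{h_{\mu_t}<-\eta\},\qquad D_t=\{h_{\mu_t}<-\eta-k\Delta_t\},$$
and, with $R$ from Lemma 2, let
$$z_t(x)=\begin{cases}1,&x\in D_t,\\ \min\{1,\ k(R(A_t)-R(A_t+x))\},&x\in V_t\setminus D_t,\\0,&x\notin V_t.\end{cases}$$

We first show that
$$\int z_t\,d\pi\ge\frac1{4m}.\tag{6}$$
We may assume that $\Delta_t>0$ and that $W=\{z_t=1\}$ has $\pi(W)\le1/(4m)$, since (6) is otherwise immediate. Let $U=V_t\setminus W$. Both $U$ and $W$ lie in $V_t$, which is disjoint from $A_t$ by C.1. If $J(\nu)\le a$ and $\nu(W)=0$, then $\nu(D_t)=0$, and (1) gives
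$$\Delta_t\le\int(-h_{\mu_t}-\eta)\,d\nu\le k\Delta_t\,\nu(U).$$
Lemma 2 thus applies with $\theta=1/k$. On $U$ we have $z_t(x)=k(R(A_t)-R(A_t+x))$, so (3) yields (6).

Next let $Z=\sum_{t<n}z_t(X_{t+1})$, and suppose $\Delta_n>3L/k^3$. By C.2, $\Delta_t>0$ for all $t\le n$. A draw in $V_t\setminus D_t$ is stored, so its score is at most $k(R(A_t)-R(A_{t+1}))$. Since $R(A_t)$ is nonincreasing and lies in $[0,1]$, these scores sum to at most $k$. For a draw in $D_t$, C.3 gives
$$\Delta_{t+1}\le\Delta_t-\min\{k^2\Delta_t^2/(3L),\,k\Delta_t/2\}.$$
As in Proposition 1, the minimum is its first term, so $1/\Delta_{t+1}\ge1/\Delta_t+k^2/(3L)$. Because $1/\Delta_n<k^3/(3L)$, there are fewer than $k$ such draws. Hence the event in (5) implies $Z<2k$.

Finally, $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$, and $(1-e^{-1})/4>1/7$. Successive conditioning with (6) gives $\mathbb E\,e^{-Z}\le e^{-n/(7m)}$. Markov's inequality applied to $e^{-Z}$ proves (5). □

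Taking $s=\varepsilon/L$ and $k=\lceil(6\kappa)^{1/3}\rceil$ shows that Algorithm 1 reaches $a+\varepsilon$ within $28mk$ draws, except with probability $e^{-2k}$. The algorithm uses neither $m$ nor $a$, so the bound holds for every attainable pair.

**Corollary 1 (Error Bound and Consistency)** Suppose A.1 and A.2 hold.

(a) Let $e_m=\mathbb E\,v(\{Y_1,\dots,Y_m\})-J^*$ and $n\ge56m$. With probability at least $1-e^{-n/(14m)}$, Algorithm 1 satisfies
$$J(\mu_n)-J^*\le2e_m+\frac{Ls}2+\frac{3L}{\lfloor n/(28m)\rfloor^{3}}.$$

(b) If $J$ is weakly continuous, $\pi$ has full support, and Algorithm 1 uses deterministic steps $s_t\to0$, then $J(\mu_t)\to J^*$ almost surely.

*Proof.* For (a), Markov's inequality shows that $J^*+2e_m$ is $m$-attainable. Apply (5) with $k=\lfloor n/(28m)\rfloor$.

For (b), an iid sequence from $\pi$ is almost surely dense, so the finitely supported measures on it are weakly dense. Every $a>J^*$ is therefore $m$-attainable for some $m$. For any $\eta>0$, the process is $\eta$-corrective from some fixed time on. Apply (5) from that time and let $n\to\infty$ to get $\lim J(\mu_t)\le a+\eta+3L/k^3$ almost surely. Now let $k\to\infty$, $\eta\downarrow0$ and $a\downarrow J^*$ along sequences. □

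## 4 AN ALGORITHM THAT USES ONLY FUNCTION VALUES

Algorithm 1 treats each correction as exact, and Theorem 1 does not bound the number of stored atoms. Requiring a margin in the test resolves both issues.

Given $s$ and $\mu$, say that $x$ *passes* if $\lambda:=-FD_{s,\mu}(x)\ge Ls/2$. To *move* toward such an $x$ is to replace $\mu$ by $(1-\gamma)\mu+\gamma\delta_x$, where $\gamma=\min\{1,\lambda/L\}$. To *correct* is to move toward passing points of $A$, one at a time, until none passes. For $0<\varepsilon\le L$ and $\alpha\in(0,1)$, put
$$\ell=\lceil\log_8\kappa\rceil,\qquad n_j=\left\lceil7m\left(2^{j+1}+\log\frac{\ell+1}{\alpha}\right)\right\rceil.$$

**Algorithm 2** Monte Carlo FCFW with corrections from function values

> **Input:** $L,\varepsilon,m,\alpha$
> 1. Among $n_0$ draws from $\pi$, keep a point $x_0$ with least $J(\delta_{x_0})$. Set $A=\{x_0\}$ and $\mu=\delta_{x_0}$.
> 2. For stages $j=1,\dots,\ell$, perform Steps 3 and 4.
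> 3. Set $s=8^{-j}$ and correct.
> 4. Repeat $n_j$ times: draw $X\sim\pi$; if $X$ passes, add it to $A$, move toward it, and correct.
>
> **Output:** $\mu$

**Theorem 2 (Total Cost)** Suppose A.1 and A.2 hold and $a=J^*+\varepsilon$ is $m$-attainable. Algorithm 2 makes
$$n=O\big(m\kappa^{1/3}+m\log(2\kappa)\log(1/\alpha)\big)$$
draws. With probability at least $1-\alpha$, it returns $\mu$ with $J(\mu)\le J^*+5\varepsilon$, holds at most $3000\kappa$ atoms at any time, and evaluates $J$ at most $n+O(\kappa^2)$ times. The implied constants are absolute.

*Proof.* The bound on $n=\sum_{j=0}^\ell n_j$ follows from $8^\ell<8\kappa$.

Put $\eta_j=L8^{-j}$. By (2) and Lemma 1, each move in stage $j$ lowers $J$ by at least $\eta_j^2/(8L)$, so corrections terminate. Also by (2), a point with $g=-h_\mu(x)>\eta_j$ has $\lambda\ge g-\eta_j/2\ge g/2$, and so it passes. This gives C.1 after each correction and, with Lemma 1, C.3. Step 4 is therefore $\eta_j$-corrective. Theorem 1 with $k=2^j$, applied conditionally on the earlier stages, shows that
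$$J(\mu)\le a+4\eta_j\quad\text{at the end of stage }j,\tag{7}$$
except with probability $\alpha/(\ell+1)$.

The same holds for Step 1, regarded as stage $0$. Indeed, A.2 with $s=1$ and (1) give $\int J(\delta_x)\,\nu(dx)\le J(\nu)+L/2$. The set $G=\{x:J(\delta_x)\le a+L/2\}$ thus meets the support of every finitely supported $\nu$ with $J(\nu)\le a$. In either case of Definition 2 this forces $\pi(G)\ge1/(2m)$. Step 1 misses $G$ with probability at most $e^{-n_0/(2m)}\le\alpha/(\ell+1)$.

Suppose now that (7) holds for all $j=0,\dots,\ell$. Since $\eta_\ell\le\varepsilon$, the final error is at most $5\varepsilon$. Stage $j\ge1$ starts with error at most $\varepsilon+4\eta_{j-1}\le5\eta_{j-1}=40\eta_j$, so it makes at most $320\cdot8^j$ moves. There are fewer than $2930\kappa$ moves in all. Every stored atom except $x_0$ accounts for a move, which gives the bound on atoms.

Each draw and each move costs one evaluation. Corrections scan $A$ once at the start of each stage and once after each move, at $O(\kappa)$ evaluations per scan. □

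## 5 LOWER BOUNDS

We now compare these algorithms with all methods that work with a limited number of atoms at a time. Let $\mathscr X=\{0,1,\dots,N\}$.

**Definition 4 (Capacity and Loads)** A method of *capacity* $M$ holds a set $H\subseteq\mathscr X$ with $|H|\le M$, initially $\{0\}$. In one *load* it discards any points it likes and adds one point. It is always told the entire restriction of $J$ to $\mathscr P(H)$. It may remember all past answers and compute without limit. Its output is a measure on the last set held.

In this model corrections are free, and one load of $x$ reveals $h_\mu(x)$ for every $\mu$ on the held points. Algorithms 1 and 2 use one load per draw. An evaluation of $J$ that involves many new atoms counts as many loads, so the bounds below do not apply to an unrestricted value oracle.

### 5.1 Randomized Methods

We hide Nesterov's (2004) tridiagonal quadratic at random locations. Carmon et al. (2021) also use a chain whose order is hidden.

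**Theorem 3 (Optimality of the Exponent)** Let $p\ge4$ be an integer and $N\ge p^2M$. For every randomized method of capacity $M$ that makes at most $T=\lfloor Np/128\rfloor$ loads, there is a quadratic $J$ satisfying A.1 and A.2 on which its error is at least $L/(32p^3)$ with probability at least $5/8$.

*Proof.* Let $q=2p-1\le N/2$. Choose distinct $\xi_1,\dots,\xi_q$ uniformly from $\{1,\dots,N\}$, and write $u_i=\mu(\{\xi_i\})$. Define
$$Q_0=\sum_{x=1}^N\mu(\{x\})^2,\qquad Q_1=Q_0-\frac{u_1}p,\qquad Q_j=Q_{j-1}-u_{j-1}u_j\quad(2\le j\le q).$$
Then
$$Q_q=\frac12\Big(u_1^2+\sum_{i<q}(u_i-u_{i+1})^2+u_q^2\Big)-\frac{u_1}p+\sum_{x\notin\{0,\xi_1,\dots,\xi_q\}}\mu(\{x\})^2,$$
which is convex. The matrix of its quadratic part has entries of absolute value at most $1$, and $\|\delta_x-\mu\|_1\le2$. Hence $J=LQ_q/8$ satisfies A.2.

Taking $u_i=(1-i/(2p))/p$ and placing the remaining mass at $0$ gives $Q_q=-(1-1/(2p))/(2p^2)$. If instead $u_i=0$ for some $2\le i\le p$, then Cauchy-Schwarz gives
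$$Q_q\ge\frac{u_1^2}2+\frac{u_1^2}{2(i-1)}-\frac{u_1}p\ge-\frac{1-1/p}{2p^2}.$$
The two values differ by $1/(4p^3)$. An output that misses $\xi_{p-1}$ or $\xi_p$ therefore has error at least $L/(32p^3)$.

Fix the method's random seed. Let *run $j$* be its execution on $LQ_j/8$, which depends only on $\xi_1,\dots,\xi_j$. Put $\tau_0=0$. Let $\tau_1$ be the first time run $0$ holds $\xi_1$, and for $j\ge2$ let $\tau_j$ be the first time run $j-1$ holds both $\xi_{j-1}$ and $\xi_j$. These times are infinite if the event does not occur by time $T$. Runs $j-1$ and $j$ receive the same answers before time $\tau_j$, so they hold the same sets through that time.

For $1\le j<q$, let $B_j$ be the event that run $j-1$ ever holds $\xi_j$ and $\xi_{j+1}$ together. A run holds at most $MT$ distinct pairs. Given $\xi_1,\dots,\xi_{j-1}$, the pair $\{\xi_j,\xi_{j+1}\}$ is uniform among at least $N^2/8$ pairs. Thus $B=\bigcup_jB_j$ satisfies
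$$\mathbb P(B)\le16pMT/N^2\le1/8.$$
If $\tau_{j+1}<\tau_j$, then $B_j$ occurs. So $\tau_0\le\tau_1\le\dots\le\tau_q$ outside $B$.

Call $j\in\{1,\dots,p\}$ *quick* if $\tau_{j-1}<\infty$ and run $j-1$ holds $\xi_j$ at some time in $[\tau_{j-1},\tau_{j-1}+N/32]$. Both this run and $\tau_{j-1}$ are determined by $\xi_1,\dots,\xi_{j-1}$. Since $M\le N/16$,
$$\mathbb P(j\text{ is quick})\le\frac{M+N/32}{N/2}\le\frac3{16}.$$
If $B$ fails and $\tau_p\le T$, each index that is not quick has $\tau_j-\tau_{j-1}>N/32$. At least $3p/4$ indices are then quick, which has probability at most $1/4$ by Markov's inequality.

With probability at least $5/8$, therefore, $\tau_p=\dots=\tau_q=\infty$. The actual run $q$ then coincides with run $p-1$ and never holds $\xi_{p-1}$ and $\xi_p$ together. Averaging over the seed and fixing the worst $\xi_1,\dots,\xi_q$ completes the proof. □

### 5.2 Deterministic Methods

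The next construction uses a smoothed maximum, as in Guzmán and Nemirovski (2015). Its adversary makes the useful points those that have not been inspected, as Woodworth and Srebro (2016) do for finite sums.

**Theorem 4 (Necessity of Randomization)** Let $p\ge3$ be an integer and $N\ge4M$. For every deterministic method of capacity $M$ that makes at most $p\lfloor N/4\rfloor$ loads, there is a $J$ satisfying A.1 and A.2 on which its error is at least $L/(120\,p\log p)$.

*Proof.* Put $\beta=1/(4p)$ and $\rho=1+1/\log p$. For sets $V_1,\dots,V_p\subseteq\{1,\dots,N\}$ to be chosen, define
$$g_j(\mu)=-\mu(V_j)-j\beta,\qquad\Phi(g)=\max_{y\ge0,\ \sum_jy_j=1}\Big\{\langle y,g\rangle-\frac\beta2\|y\|_\rho^2\Big\}.$$
Then $\max_jg_j-\beta/2\le\Phi(g)\le\max_jg_j$.

For $1<\rho\le2$, the function $\frac12\|\cdot\|_\rho^2$ is $(\rho-1)$-strongly convex in $\|\cdot\|_\rho$ (Ball, Carlen, and Lieb 1994). On $\mathbb R^p$ we have $\|\cdot\|_1\le e\|\cdot\|_\rho$, so the penalty is $\sigma$-strongly convex in $\|\cdot\|_1$ with $\sigma=\beta/(e^2\log p)$. It follows that $\Phi$ is convex, with a gradient that is $(1/\sigma)$-Lipschitz from $\ell_\infty$ to $\ell_1$ (Nesterov 2005, Theorem 1). Since $1/\sigma\le30p\log p$ and $\|g(\delta_x)-g(\mu)\|_\infty\le1$, the functional
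$$J(\mu)=\frac{L\,\Phi(g(\mu))}{30\,p\log p}$$
satisfies A.1 and A.2.

Suppose $\mu(V_j)=0$. Then $g_i(\mu)\le g_j(\mu)-\beta$ for all $i>j$. The partial derivatives of $\frac12\|y\|_\rho^2$ lie in $[0,1]$ on the simplex, so shifting the weight $y_i$ to coordinate $j$ cannot lower the expression being maximized. Consequently, if $H\cap V_j=\emptyset$, the restriction of $J$ to $\mathscr P(H)$ is determined by $V_1,\dots,V_{j-1}$.

Pad the run to full length by reloading held points, and split it into $p$ blocks of $\lfloor N/4\rfloor$ loads. The initial set belongs to the first block. During block $j$, answer as if $V_j$ were disjoint from the held set. At the end of the block, let $V_j$ consist of all points of $\{1,\dots,N\}$ that were not held during it. By the previous paragraph, all answers agree with the final $J$. Moreover $|V_j|\ge N-M-N/4\ge N/2$.

The uniform measure on $\{1,\dots,N\}$ has $\Phi\le-1/2-\beta$. The output gives no mass to $V_p$, so it has $\Phi\ge-1/4-\beta/2$. The difference exceeds $1/4$, which proves the claim. □

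**Corollary 2 (Search Complexity)** Let $\kappa$ exceed a sufficiently large absolute constant, and let $3000\kappa\le M\le N\kappa^{-2/3}$. Consider methods of capacity $M$ that reach error $5\varepsilon$ on every $J$ satisfying A.1 and A.2. For randomized methods with success probability $1/2$, the least possible number of loads is $\Theta(N\kappa^{1/3})$. For deterministic methods, it is $\Omega(N\kappa/\log\kappa)$ and $O(N\kappa)$.

*Proof.* For the randomized upper bound, apply Theorem 2 with uniform $\pi$, $m=N+1$ and $\alpha=1/2$, stopping if the capacity would be exceeded. For the deterministic upper bound, run $\lceil\kappa\rceil$ Frank-Wolfe iterations with exhaustive search. The lower bounds are Theorem 3 with $p=\lfloor(\kappa/200)^{1/3}\rfloor$ and Theorem 4 with $p=\lfloor\kappa/(700\log\kappa)\rfloor$. □

## 6 CONCLUDING REMARKS

An accepted atom can help in two ways: it can lower the objective at once, or it can carry weight in a good measure found later. The usual analysis counts only the first. Counting both improves the error after $k$ sweeps from order $1/k$ to order $1/k^3$. The proof needs random candidates, which Theorem 4 shows to be essential when few atoms are held.

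Several questions remain. The proof also relies on never discarding a stored atom, and we do not know the rate when atoms of weight zero are dropped. The deterministic bounds differ by a logarithm, and we have not tried to optimize the $\kappa^2$ term in Theorem 2. Finally, our results require convexity and exact values. With noisy values, the effort spent on each sign test would have to be balanced against the number of draws.
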